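# The Limits of Closed Forms for the Stein Mean of Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Fréchet mean of two symmetric positive definite matrices under the Stein metric has a closed form, and the SPD-SRU recurrent network is built on it. We determine how far this formula can be extended. For $N\ge3$ variable matrices of size $n$ and any fixed positive weights, the mean is an algebraic function of degree $\nu(n,N)=N^{\Theta(n^2)}$ with full symmetric Galois group. Consequently, a formula made of arithmetic, radicals, exponentials, logarithms and $n\times n$ eigendecompositions exists exactly when $N\le2$, or $n=1$ and $N\le4$. In all other cases, such a formula needs an eigenvalue problem of size at least $\nu(n,N)$. The lower bound on the degree comes from Schubert calculus on the Lagrangian Grassmannian.

## 1 Introduction

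Covariance descriptors and diffusion tensors lie in the space $\mathsf{SPD}(n)$ of symmetric positive definite matrices. Learning methods for such data replace weighted sums by weighted Fréchet means (wFM). The Stein metric [2, 3] is a common choice because it is computed from determinants alone.

In the recurrent model of Chakraborty et al. [1], the wFM is the computational bottleneck. Their remedy is a recursive estimator that repeatedly applies the closed form for two matrices due to Salehian et al. [4]. They analyze it through an isometric map into a Hilbert sphere. The strongest possible improvement would be a closed form for $N$ matrices, which would make an estimator unnecessary.

The Stein mean exists and is unique [3, 5], and for $N\ge3$ it is computed by iteration. We know of no earlier proof that a formula is impossible for matrices, and of no lower bound on the algebraic degree beyond what commuting matrices give. Poloni [6] studied the limits of building geometric means by composing smaller ones. Bajaj [7] applied Galois theory to the Fermat–Weber point. Algebraic degrees have been studied for semidefinite programs [8] and for likelihood functions [9].

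The **main contribution** of this paper is an answer for every $n$, every $N$ and all positive weights. For $N\ge3$ we find the Galois group, and we find the logarithm of the degree up to universal constant factors. An $n\times n$ eigendecomposition suffices for two matrices. For three matrices with $n\ge2$, the size required is $2^{\Theta(n^2)}$.

## 2 Preliminaries: Key Ingredients from Symplectic Geometry

Let $\mathsf{Sym}_n$ denote the complex symmetric matrices, and put $D=n(n+1)/2$. "General" means outside a proper algebraic subset.

**The wFM on $\mathsf{SPD}(n)$:** The Stein metric is given by $d^2(A,B)=\log\det\frac{A+B}2-\frac12\log\det(AB)$. Fix $w_i>0$ with $\sum_iw_i=1$. The wFM $M^*$ minimizes $\sum_iw_id^2(X_i,M)$, so it solves
$$\sum_{i=1}^Nw_i(M+X_i)^{-1}=\tfrac12M^{-1}.\tag{1}$$

**The Lagrangian Grassmannian:** Let $\mathsf{LG}$ be the $D$-dimensional variety of Lagrangian subspaces of $\mathbb C^{2n}$. The graphs $\mathrm{gr}(M)=\{(x,Mx)\}$, $M\in\mathsf{Sym}_n$, are the Lagrangians complementary to $\infty=\{x=0\}$. The group $\mathsf{Sp}=\mathsf{Sp}(2n,\mathbb C)$ acts transitively on complementary pairs, with stabilizer $\mathsf{GL}(n)$. Every Lagrangian is complementary to at least one of the $2^n$ coordinate Lagrangians.

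For fixed $L_0$, the stratum $Z_k(L_0)=\{L:\dim(L\cap L_0)=k\}$ is smooth. Its conormal space at $L$ is $\mathrm{Sym}^2(L\cap L_0)\subset\mathrm{Sym}^2L=T_L^*\mathsf{LG}$. By Kleiman's theorem [10], general $\mathsf{Sp}$-translates of smooth locally closed subvarieties meet transversally.

**Master functions:** A *configuration* is a tuple $(L_1,\dots,L_m)\in\mathsf{LG}^m$. *Exponents* are nonzero complex numbers $u_1,\dots,u_m$ with sum zero. Let $f_i(L)$ be the determinant of the symplectic pairing between frames of $L_i$ and $L$, and set $\Psi=\sum_iu_i\log f_i$. The form $d\Psi$ is independent of the frames. It is defined on the affine variety $U$ of Lagrangians complementary to every $L_i$.

We use two charts. If $L=\mathrm{gr}(M)$, $L_i=\mathrm{gr}(A_i)$ and $R_i=(M-A_i)^{-1}$, then
$$\nabla\Psi=\sum_iu_iR_i,\qquad d(\nabla\Psi)=-\sum_iu_iR_i(dM-dA_i)R_i.\tag{2}$$
Alternatively, move a point of $U$ to $\mathrm{gr}(0)$ and write $L_i=\{(B_iy,y)\}$. Up to a constant,
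$$\Psi(M)=\sum_iu_i\log\det(I-B_iM).\tag{3}$$
The point is critical exactly when $\sum_iu_iB_i=0$. Its Hessian is $-\mathcal H$, where $\mathcal H(H)=\sum_iu_iB_iHB_i$.

Equation (1) is the critical point equation for $m=N+2$, the configuration $(\mathrm{gr}(-X_1),\dots,\mathrm{gr}(-X_N),\mathrm{gr}(0),\infty)$, and the exponents $(w_1,\dots,w_N,-\frac12,-\frac12)$. We keep $m=N+2$ throughout.

**Schubert classes [11, 12]:** The cohomology of $\mathsf{LG}$ has a basis of Schubert classes $\sigma_\lambda$, indexed by strict partitions with $\lambda_1\le n$. The Poincaré dual basis is a permutation of this basis. The classes multiply as the Schur functions $Q_\lambda$, with nonnegative coefficients, after terms with $\lambda_1>n$ are discarded. Multiplication by $\sigma_1$ adds a box, with coefficient 1 or 2. The closure of $Z_k$ has class $\sigma_{(k,k-1,\dots,1)}$, and
$$\int\sigma_1^D=D!\Big/\prod_{i=1}^n(2i-1)!!.\tag{4}$$

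## 3 Closed Forms for the wFM on $\mathsf{SPD}(n)$

**What counts as a closed form?** We allow more than the usual radicals.

**Definition 1.** A *$k$-formula* is a finite sequence of analytic functions on some nonempty connected open subset of $\mathsf{SPD}(n)^N$. Each is obtained from complex constants, input entries and earlier functions by one of these steps:

- an arithmetic operation, an exponential or a logarithm;
- taking a root of a nonzero polynomial of degree at most $k$.

This includes radicals of every order. It also includes eigendecompositions, square roots, powers, exponentials and logarithms of matrices of size at most $k$. The weights are fixed, so the constants may depend on them.

We first count the solutions of (1). All proofs are in the supplement.

**Proposition 1.** *There is an integer $\nu=\nu(n,N)$ such that, for every choice of exponents, a general configuration has exactly $\nu$ critical points, all nondegenerate. No configuration has more than $\nu$ nondegenerate critical points. Moreover, $\nu(n,N+1)\ge\nu(n,N)\ge N^n$.*

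In particular, (1) has $\nu$ solutions in $\mathsf{Sym}_n$ for general data, whatever the positive weights are.

**Proposition 2.** *Let $N\ge3$ and $n\ge1$, and fix any positive weights. The Galois group of (1) over the field $\mathbb C(X)$ of rational functions of the input entries is $S_\nu$. The single entry $M^*_{11}$ has degree $\nu$ over this field.*

**Which eigenvalue problems are needed?** The Galois group gives the exact size.

**Proposition 3.** *Fix any positive weights.*

*(a) If $N\le2$, or if $n=1$ and $N\le4$, the wFM has an $n$-formula.*

*(b) In every other case, the wFM has a $k$-formula if and only if $k\ge\nu(n,N)$, and the same holds for $M^*_{11}$. In particular there is no $n$-formula.*

**Remarks.** Passing to the Hilbert sphere does not avoid this obstruction. The map $\Phi$ of [1] has Gram matrix $G_{ij}=\exp(-d^2(X_i,X_j)/2)$. The spherical mean used there maximizes $\sum_iw_i\log\langle\Phi(X_i),\mathbf m\rangle$ over nonnegative unit vectors. It therefore equals $\sum_ic_i\Phi(X_i)$, where $c_i>0$ and $c_i(Gc)_i=w_i$.

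This solution of $N$ quadrics is nondegenerate, since $G+\mathrm{diag}(w_i/c_i^2)$ is positive definite. By Bézout's theorem, $c$ has a $2^N$-formula for every $n$. So when $N\ge3$ and $\nu>2^N$, even the exact vector $c$ cannot be turned into $M^*$ by the operations of an $n$-formula.

## 4 A Way to Bound the Degree of the wFM

Diagonal matrices account for $N^n$ solutions. For $N=2$ there are no others. For $N\ge3$ and large $n$ there are far more.

**Key observation.** The number $\nu$ does not depend on the exponents, so we may choose them freely. Two Lagrangians with equal exponents can be made to collide in a way that traps critical points near every Schubert cell of a flag. One Lagrangian with a small exponent traps critical points near a stratum $Z_k$. Three input matrices give five Lagrangians, which is enough for a triple intersection.

**Proposition 4.** *Let $p\ge2$. If $N+2\ge2p$, then*
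$$\nu(n,N)\ge\sum_{\lambda^1,\dots,\lambda^p}\int\sigma_{\lambda^1}\cdots\sigma_{\lambda^p}.$$
*If $N+2\ge2p+1$ and $1\le k\le n$, then*
$$\nu(n,N)\ge\sum_{\lambda^1,\dots,\lambda^p}\int\sigma_{\lambda^1}\cdots\sigma_{\lambda^p}\,\sigma_{(k,\dots,1)}.$$

Critical points of other master functions are related to Schubert calculus in [13]. We were guided by the positivity theorem for triple intersections of Schubert cells in [14], although our proof does not use it. Estimating the intersection numbers gives the lower bounds below.

**Proposition 5.** *Let $N\ge3$, $n\ge1$ and $k=\lfloor(n+1)/3\rfloor$. Then*
$$\max\Big\{N^n,\ 2^k(4/3)^{k(k-1)/2},\ (N/500)^{D/2}\Big\}\le\nu(n,N)\le\big(e(N+1)^2\big)^D.$$
*Hence $c\,n^2\log N\le\log\nu(n,N)\le C\,n^2\log N$ for universal constants $c,C>0$.*

## 5 Small Cases

Three families can be counted exactly.

**Proposition 6.** *We have $\nu(1,N)=N$ and $\nu(n,2)=2^n$. For $N\ge3$ we have $\nu(2,N)=N(N^2+2)/3$.*

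Thus the mean of three $2\times2$ matrices has degree 11 and Galois group $S_{11}$. This includes the case of equal weights.

## 6 Conclusions

For $n\ge2$, the two-matrix formula behind SPD-SRU has no extension to three or more matrices in the sense of Definition 1, unless eigenvalue problems of size $N^{\Theta(n^2)}$ are admitted. The result concerns exact formulas and places no limit on iterative approximation. We have not determined the best constants in Proposition 5.

## Supplement

### A. Proof of Proposition 1

Call a configuration *tame* if, for every $L\in\mathsf{LG}$, the spaces $\mathrm{Sym}^2(L\cap L_i)$ are linearly independent. Tameness is Zariski open, because $L$ and a projectivized linear relation range over a projective variety. General configurations are tame by Kleiman's theorem.

Consider configurations and exponents converging to a tame configuration and to nonzero exponents. We claim that their critical points cannot converge to a point outside $U$.

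Suppose they do, and use a chart (2) containing all the limiting Lagrangians. Then $\max_i\|R_i\|\to\infty$. Divide $\sum_iu_iR_i=0$ by this maximum and pass to a subsequence. We obtain symmetric matrices $\xi_i$, not all zero, with
$$(M-A_i)\xi_i=0,\qquad\sum_i\xi_i=0.\tag{5}$$
This contradicts tameness.

The critical locus is therefore proper over the connected space of tame configurations and exponents. Its fibers are compact subvarieties of affine varieties, so they are finite. By conservation of multiplicity, their total multiplicity is a constant $\nu$.

Now fix the exponents, and let $\mathcal I$ be the variety of pairs (configuration, critical point). By (3), it is a bundle over $\mathsf{LG}$ with fiber $\{\sum_iu_iB_i=0\}$. So it is smooth and irreducible of dimension $mD$. By generic smoothness, a general configuration has only nondegenerate critical points.

Nondegenerate critical points persist under perturbation, so no configuration has more than $\nu$ of them. They also persist if we add a general Lagrangian with a small exponent and adjust another exponent to keep the sum zero. This gives monotonicity in $N$.

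For $n=1$, the form $d\Psi$ has $m$ simple poles on $\mathbb P^1$, so $\nu(1,N)=m-2=N$. For larger $n$, define
$$E=\Big\{b\in\mathbb C^m:\sum_iu_ib_i=0\Big\},\qquad\langle b,b'\rangle=\sum_iu_ib_ib_i'.$$
A direct sum of $n$ general scalar configurations has $N^n$ *diagonal* critical points. At such a point, $B_i=\mathrm{diag}(b_i^1,\dots,b_i^n)$ with $b^r\in E$, and $\mathcal H$ multiplies $H_{rs}$ by $\langle b^r,b^s\rangle$. None of these pairings vanishes identically on the product of the $n$ scalar varieties $\mathcal I$, which is irreducible of dimension $nm$. For a general direct sum, all $N^n$ points are therefore nondegenerate. ∎

### B. Proof of Proposition 2

Here $m\ge5$. Following Harris [15], we identify the Galois group with the monodromy group of the critical points over general configurations. Fixing the last two Lagrangians at $\mathrm{gr}(0)$ and $\infty$ does not change this group, because $\mathsf{Sp}$ and the stabilizer $\mathsf{GL}(n)$ are connected.

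Form a graph on the $\nu$ critical points by joining complementary pairs. We show that the graph is connected, that the group is transitive on its edges, and that the group contains the transposition of one edge. These three facts imply that the group is $S_\nu$.

**Step 1: the graph is connected.** Start from the direct sum in Section A. Two diagonal critical points are complementary when they differ in every coordinate. Since $N\ge3$, any two of them have a common neighbor.

In suitable symplectic coordinates, the diagonal critical points include the $2^n$ coordinate Lagrangians. Hence every Lagrangian is complementary to one of them. By compactness of $\mathsf{LG}$, both properties persist for a nearby general configuration.

**Step 2: a dimension bound.** We claim that
$$\dim\{(P,H)\in\mathsf{Sym}_n^2:PH+HP=0\}\le D.\tag{6}$$
Stratify the matrices $P$ by Jordan type, recording which eigenvalue is zero and which pairs are opposite. On a stratum, let $z$ and $z'$ be the dimensions of the spaces of all matrices that commute and anticommute with $P$, respectively. Let $n_0$ be the algebraic multiplicity of zero. We count three contributions.

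*The conjugacy class.* Similar symmetric matrices are orthogonally similar [16]. The maps that $[P,\cdot]$ induces from skew to symmetric matrices and back are adjoint up to sign, so they have equal rank. Thus the orthogonal orbit of $P$ has dimension $(n^2-z)/2$.

*The eigenvalues.* Suppose there are $a$ opposite pairs and $b$ other distinct nonzero eigenvalues, so that $2a+b\le n-n_0$. Let $\pi(\theta)$ be the conjugate of the Jordan partition at $\theta$. The standard formulas [16] are
$$z=\sum_\theta|\pi(\theta)|^2,\qquad z'=\sum_\theta\pi(\theta)\cdot\pi(-\theta),$$
with the Euclidean norm and inner product. They give $z-z'\ge b$. The eigenvalues therefore contribute $a+b\le(n-n_0+z-z')/2$ parameters.

*The matrix $H$.* Up to orthogonal similarity, $P$ is a direct sum of symmetric blocks, each similar to a Jordan block. Transposition pairs the off-diagonal blocks of an anticommuting matrix. The diagonal blocks contribute dimension $n_0$ in total. So the symmetric solutions $H$ form a space of dimension at most $(z'+n_0)/2$.

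The three bounds add up to $D$, which proves (6).

Next, for $r\ge2$, let $W_r$ be the set of symmetric tuples $(Y_1,\dots,Y_r,P,Q)$ in which every $Y_i$ is invertible, $P\ne0$, and $Y_iPY_i=Q$ for all $i$. We claim that
$$\dim W_2\le2D,\qquad\dim W_r<rD\quad(r\ge3).\tag{7}$$
Let $j(Y,P)$ be the nullity of the map $H\mapsto HPY+YPH$ on $\mathsf{Sym}_n$. Taking $H=Y$ shows that $j<D$. Reducing $Y$ to $I$ by congruence and using (6), we see that the pairs $(Y,P)$ with a given value of $j$ have dimension at most $2D-j$.

In a tuple, choose the index with the largest $j$. Each other $Y_i$ is a point of $\{Y:YPY=Q\}$ whose tangent space has dimension at most $j$. Such tuples have dimension at most $2D-j+(r-1)j$, which gives (7).

**Step 3: transitivity on edges.** Move a complementary pair of critical points to $\infty$ and $\mathrm{gr}(0)$. Then $L_i=\mathrm{gr}(Y_i)$ with $Y_i$ invertible, and
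$$\sum_iu_iY_i=0,\qquad\sum_iu_iY_i^{-1}=0.\tag{8}$$
For a set $J$ of indices, put $\mathrm{Sol}(J)=\{(P,Q):Y_iPY_i=Q\text{ for }i\in J\}$. The differentials of (8) span the covectors $\big(u_i(P-Y_i^{-1}QY_i^{-1})\big)_i$.

Let $V$ be the open part of (8) on which $\mathrm{Sol}(\{1,\dots,m\})=0$. It is smooth of pure dimension $(m-2)D$. It contains every pair of nondegenerate critical points, because a common solution $(P,Q)$ satisfies $\sum_iu_iY_iPY_i=0$, which puts $P$ in the kernel of the Hessian at $\infty$. It suffices to prove that $V$ is irreducible, since the variety of ordered edges over general configurations is then irreducible too.

Take a component of $V$. At its general point, put
$$c_1=\dim\mathrm{Sol}(\{1,2\}),\qquad c_2=\dim\mathrm{Sol}(\{3,\dots,m\}).$$
By the description of the covectors, the projection of the component to $(Y_3,\dots,Y_m)$ has image of codimension $c_1$. Its projection to $(Y_1,Y_2)$ has image of codimension $c_2$.

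If $c_1>0$, then (7) gives $2D-c_2+c_1\le2D$, so $c_2\ge c_1>0$. Then (7) with $r=m-2\ge3$ gives $rD-c_1+c_2<rD$, a contradiction. Hence every component dominates the space of $(Y_3,\dots,Y_m)$.

To study the fibers, put $S=-\sum_{i\ge3}u_iY_i$, $T=-\sum_{i\ge3}u_iY_i^{-1}$ and $F=Y_1Y_2^{-1}$. Then
$$ST=(u_1^2+u_2^2)I+u_1u_2(F+F^{-1}),\qquad S=(u_1F+u_2I)Y_2.$$
The matrix $F$ commutes with $ST$. So the fiber has at most $2^n$ points whenever $ST$ has distinct nonzero eigenvalues.

For $n=1$, write $x=ST$. The fiber is given by a quadratic whose discriminant is proportional to
$$\big(x-(u_1+u_2)^2\big)\big(x-(u_1-u_2)^2\big).\tag{9}$$
Here $x=(s+u_mY_m)(t+u_m/Y_m)$, where $s$ and $t$ depend on $Y_3,\dots,Y_{m-1}$. The product $st$ is nonconstant because $m\ge5$. An equation $x=\kappa$ has a double root in $Y_m$ only if $(\kappa-st-u_m^2)^2=4u_m^2st$. So (9) has simple zeros and is not a square. The scalar double cover is therefore irreducible.

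For general diagonal $Y_3,\dots,Y_m$, the $n$-th power of this cover supplies $2^n$ solutions. At each of them $F_{rr}F_{ss}\ne1$ for all $r,s$. Thus $\mathrm{Sol}(\{1,2\})=0$, and the projection is a local isomorphism there. These solutions form an irreducible family, so they lie in one component of $V$. That component contains the whole fiber over a nonempty open set. Since all components dominate, it is the only one.

**Step 4: a fold whose kernel is spanned by an invertible matrix.** The form $\langle\cdot,\cdot\rangle$ on $E$ has rank $m-2\ge3$, so its isotropic cone is irreducible and spans $E$. A general isotropic vector therefore has distinct coordinates.

The cubic $\sum_iu_ib_i^3$ does not vanish identically on this cone. Otherwise, at such a vector, $(b_i^2)_i$ would lie in the span of $(1)_i$ and $(b_i)_i$. We can therefore choose isotropic $b^1,\dots,b^n\in E$, each with distinct coordinates, such that
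$$\langle b^r,b^s\rangle\ne0\quad(r\ne s),\qquad\sum_{r,i}u_i(b_i^r)^3\ne0.$$
Choose $c^r\in E$ with $\langle b^r,c^r\rangle=\frac12$. For $r<n$, choose $e^r\in E$ orthogonal to $b^r$ and $b^{r+1}$, with $\langle e^r,e^r\rangle=1$. This is possible because the rank is at least three. In (3), take the symmetric tridiagonal matrices
$$(B_i)_{rr}=b_i^r+\varepsilon^2x_rc_i^r,\qquad(B_i)_{r,r+1}=\varepsilon e_i^r.$$

At $\varepsilon=0$, the operator $\mathcal H$ vanishes on diagonal matrices and is invertible on off-diagonal ones. By the orthogonality conditions, $\mathcal H(\mathrm{diag}\,h)=O(\varepsilon^2)$. Its diagonal entries are
$$\varepsilon^2(x_rh_r+h_{r-1}+h_{r+1})+O(\varepsilon^4),\qquad h_0=h_{n+1}=0.$$
Since $\mathcal H$ is symmetric, its Schur complement on the diagonal matrices is $\varepsilon^2(J(x)+O(\varepsilon))$, where $J(x)$ is the tridiagonal matrix just displayed.

Choose $x$ so that $-J(x)$ is the Laplacian of a path. Its kernel is spanned by $(1,\dots,1)$, and $\partial\det J/\partial x_1\ne0$. For small $\varepsilon\neq0$, the implicit function theorem lets us adjust $x_1$ so that $\ker\mathcal H$ is spanned by one matrix $H$ close to $I$. Then $\sum_iu_i\operatorname{tr}\big((B_iH)^3\big)\ne0$, and the $L_i$ are pairwise complementary.

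The Hessian has corank one, and the third derivative along its kernel is nonzero. So $\mathcal I\to\mathsf{LG}^m$ is locally a double cover, branched along a smooth piece of hypersurface $\Delta$. The two nearby critical points differ to first order by a multiple of the invertible matrix $H$, so they are complementary. In any chart (2), the conormal line of $\Delta$ is spanned by
$$(u_iR_iHR_i)_{i=1}^m,\tag{10}$$
where $H$ spans the kernel of the Hessian in that chart. Every component of (10) is invertible.

**Step 5: the fold gives a transposition.** We show that almost every configuration in $\Delta$ is tame and has no other degenerate critical point. Suppose one of these properties failed on a set of positive measure. Stratify the variety of witnesses and apply Sard's theorem. This gives a witness that depends holomorphically on the configuration in an open subset of $\Delta$.

*Tameness.* Suppose the witness is a solution $(M',\xi)$ of (5). We may take the ranks of the $M'-A_i$ to be constant. Then $\operatorname{tr}\big(\xi_i(dM'-dA_i)\big)=0$ along $\Delta$. Summing over $i$ shows that $(\xi_i)_i$ is conormal to $\Delta$. By (10), every $\xi_i$ is invertible. Hence every $A_i$ equals $M'$, which contradicts pairwise complementarity.

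*Uniqueness.* Suppose the witness is a second degenerate critical point $M'\ne M$, with kernel vector $H'$. By (2), the covector $(u_iR_i'H'R_i')_i$ is conormal to $\Delta$. After scaling $H'$, it equals (10). Inverting each component gives
$$(M-A_i)H^{-1}(M-A_i)=(M'-A_i)H'^{-1}(M'-A_i)\quad\text{for all }i.$$
So the quadratic forms
$$q=(y-Mx)^TH^{-1}(y-Mx),\qquad q'=(y-M'x)^TH'^{-1}(y-M'x)$$
agree on every $L_i$. They are distinct, since their radicals are $\mathrm{gr}(M)$ and $\mathrm{gr}(M')$.

Move the first five Lagrangians to $\infty,\mathrm{gr}(0),\mathrm{gr}(I),\mathrm{gr}(A),\mathrm{gr}(B)$. Then $q-q'=x^TKy$, where $K\ne0$ is skew and commutes with $A$ and $B$. If $A$ or $B$ had distinct eigenvalues, $K$ would be a polynomial in it and hence symmetric. So both have a repeated eigenvalue. This condition has codimension at least two and cannot hold on an open subset of $\Delta$.

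At almost every point of $\Delta$, then, no critical point escapes from $U$ and exactly two collide. A small loop around $\Delta$ transposes this complementary pair and fixes the rest. The group is $S_\nu$.

Finally, $M_{11}$ is not the same on all sheets, as the diagonal critical points show. By double transitivity, its $\nu$ branches are distinct. ∎

### C. Proof of Proposition 3

(a) The case $N=1$ is trivial. For $N=2$, reduce to $X_1=I$ by congruence. Equation (1) expresses $(M+X_2)^{-1}$ as a rational function of $M$, so $M$ commutes with $X_2$. When $X_2$ has distinct eigenvalues, (1) splits into $n$ scalar quadratics in its eigenbasis. For $n=1$, equation (1) has degree $N$, so it is solvable by radicals when $N\le4$.

(b) Here $\nu\ge N^n\ge5$. By Proposition 2, $M^*_{11}$ is a root of a polynomial of degree $\nu$, and the other entries are rational in $M^*_{11}$ and the data. So $k=\nu$ suffices.

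Conversely, a $k$-formula with $k<\nu$ gives a tower of fields of meromorphic germs over $\mathbb C(X)$, each closed under partial differentiation. We show that the Galois group of (1) contains $A_\nu$ at every stage $K\subset K(t)$. A transcendental step leaves the group unchanged. If $t$ is algebraic of degree $r$ over $K$, there are three cases.

- If $t=\log f$, then $rt-\mathrm{Tr}(t)$ has zero derivatives, so $t\in K$.
- If $t=e^f$, then $t^r/\mathrm{Norm}(t)$ has zero derivatives, so the extension is cyclic.
- If $t$ is a root of a polynomial of degree at most $k$, the group of the Galois closure lies in $S_k$.

Passing to the Galois closure of the step replaces the group of (1) by a normal subgroup. The quotient is cyclic or has order at most $k!<\nu!/2$. The normal subgroup is therefore nontrivial, so it contains $A_\nu$. Hence no branch of $M_{11}$ lies in the last field.

A formula that equals $M^*_{11}$ on an open set would agree with one branch on a set of positive measure, and hence identically. So no such formula exists. ∎

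### D. Proof of Proposition 4

Let $Z$ be either $\mathsf{LG}$ or $Z_k(L_0)$. We first use $2p$ Lagrangians to produce critical points of $\Psi|_Z$.

Let $g_t=\mathrm{diag}(t,\dots,t^n,t^{-1},\dots,t^{-n})\in\mathsf{Sp}$. Each coordinate Lagrangian has a chart obtained from the standard one by swaps $(x_r,y_r)\mapsto(y_r,-x_r)$. In this chart, $g_t$ multiplies each entry of $M$ by a nonzero power of $t$. Write $M=v+z$, where $v$ collects the entries with positive powers and $z$ those with negative powers. The sets $\{z=0\}$ are the Schubert cells $\Omega_\lambda$, and they partition $\mathsf{LG}$.

The Lagrangians $L_\pm=\mathrm{gr}(\pm\sqrt{-1}\,I)$ are invariant under the swaps. So in each of these charts, the two determinants belonging to $g_t^{-1}L_\pm$ have product $\det(I+(g_tM)^2)$, up to a constant.

Choose general $h_1,\dots,h_p\in\mathsf{Sp}$ and nonzero $\alpha_1,\dots,\alpha_p$ with sum zero. Give both Lagrangians $h_jg_t^{-1}L_\pm$ the exponent $\alpha_j$. Suppose $\sum_j|\lambda^j|=\dim Z$. By Kleiman's theorem, $Z$ and the cells $h_j\Omega_{\lambda^j}$ meet transversally in
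$$\int\sigma_{\lambda^1}\cdots\sigma_{\lambda^p}[\overline Z]$$
points. Different tuples of partitions give disjoint sets of points.

Let $o$ be one of these points, and let $v_j+z_j$ be the coordinates of the $j$-th translated chart. By transversality, $(z_1,\dots,z_p)$ are local coordinates on $Z$ at $o$. Put $\zeta_j=g_tz_j$. Up to a constant,
$$\Psi|_Z=\sum_j\alpha_j\log\det\big(I+(g_tv_j+\zeta_j)^2\big)+\varphi.$$
The function $\varphi$ comes from the changes of frame between the charts. It is holomorphic near $o$ and independent of $t$.

Keep $\zeta$ in a small fixed polydisc and let $t\to0$. The corresponding point tends to $o$, and $g_tv_j\to0$. So the expression converges uniformly to
$$\sum_j\alpha_j\log\det(I+\zeta_j^2)+\varphi(o).$$
The limit has a critical point at $\zeta=0$ with quadratic part $\sum_j\alpha_j\operatorname{tr}\zeta_j^2$. This form is diagonal in the free matrix entries and nondegenerate. For small $t$, therefore, $\Psi|_Z$ has a nondegenerate critical point near every $o$. With $Z=\mathsf{LG}$, Proposition 1 gives the first inequality.

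Now let $Z=Z_k(L_0)$. Near one of the critical points just found, a Schur complement gives coordinates $(y,S)$ with $S\in\mathsf{Sym}_k$. In these coordinates $Z=\{S=0\}$, and the determinant $f_0$ belonging to $L_0$ is $\det S$ times a unit.

We may assume that $\xi=\partial_S\Psi$ is invertible at the critical point. Indeed, by (2), a small move of one Lagrangian produces any prescribed small change of $d\Psi$ at that point. We use this to change $\xi$ while keeping $\partial_y\Psi=0$. We treat the finitely many critical points in turn, with successively smaller moves.

Add $L_0$ with exponent $\varepsilon$, and subtract $\varepsilon$ from another exponent. With $S=\varepsilon T$, the critical point equations become
$$\partial_y\Psi(y,0)+O(\varepsilon)=0,\qquad\partial_S\Psi(y,0)+T^{-1}+O(\varepsilon)=0.$$
At $\varepsilon=0$ they have a solution with $T=-\xi^{-1}$, where the Jacobian is block triangular and invertible. For small $\varepsilon\ne0$, each point thus gives a distinct nondegenerate critical point of a master function with $2p+1$ Lagrangians. Proposition 1 gives the second inequality. ∎

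### E. Proof of Proposition 5

**Three matrices.** We may assume $k\ge1$. Work with symmetric functions in $k$ variables, and put $\delta=(k-1,\dots,1,0)$. Then $s_\delta=\prod_{i<j}(x_i+x_j)$. We use three facts from [12]:

- The $Q_\lambda$ of length greater than $k$ vanish.
- The remaining $Q_\lambda$ are linearly independent.
- If $\lambda$ has length $k$, then $Q_\lambda=2^ks_\delta s_{\lambda-\delta}$.

Write $s_\delta^2=\sum_\tau c_\tau s_\tau$. It follows that
$$Q_{(k,\dots,1)}\,Q_{(2k-1,2k-3,\dots,1)}=2^k\sum_\tau c_\tau\,Q_{\tau+\delta+(2,\dots,2)}.$$
Every partition on the right has first part at most $3k-1\le n$. Proposition 4 with $p=2$, together with Poincaré duality, gives $\nu(n,3)\ge2^k\sum_\tau c_\tau$.

Every $\tau$ that occurs is dominated by $2\delta$. So $y=\tau-2\delta$ has nonpositive partial sums and total zero. Weyl's dimension formula and $\log(1+x)\le x$ give
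$$\log\frac{s_\tau(1,\dots,1)}{3^{k(k-1)/2}}\le\sum_{i<j}\frac{y_i-y_j}{3(j-i)}=\frac13\sum_i(\eta_{k-i}-\eta_{i-1})\,y_i\le0,$$
where $\eta_r$ is the $r$-th harmonic number. The last step is summation by parts, since the coefficients decrease with $i$.

As $s_\delta(1,\dots,1)^2=4^{k(k-1)/2}$, we obtain $\sum_\tau c_\tau\ge(4/3)^{k(k-1)/2}$. Monotonicity extends the bound to all $N\ge3$.

**Many matrices.** Let $p=\lfloor(N+2)/2\rfloor\ge N/2$. From (4), $(2i-1)!!\le n^i$ and $n^2\le2D$, we get
$$\int\sigma_1^D\ge\Big(\frac D{2e^2}\Big)^{D/2}.$$
A strict partition of size at most $j$ has at most $\sqrt{2j}$ removable boxes. So every Schubert coefficient of $\sigma_1^j$ is at most $(8j)^{j/2}$.

If $p\le D$, write $D=j_1+\dots+j_p$ with $1\le j_i\le2D/p$, and expand each $\sigma_1^{j_i}$ in Schubert classes. Proposition 4 gives $\int\sigma_1^D\le(16D/p)^{D/2}\nu$.

If $p>D$, keep the terms of Proposition 4 in which $D$ of the classes equal $\sigma_1$. They give $\nu\ge\binom pD\int\sigma_1^D\ge(p/D)^D\int\sigma_1^D$.

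In both cases $\nu\ge\big(p/(32e^2)\big)^{D/2}\ge(N/500)^{D/2}$.

**Upper bound.** Put $X_0=0$ and $w_0=-\frac12$. In symmetric unknowns $M,R_0,\dots,R_N$, consider the system
$$(M+X_i)R_i+R_i(M+X_i)=2I\quad(0\le i\le N),\qquad\sum_{i=0}^Nw_iR_i=0.$$
An isolated solution of (1) gives an isolated solution of this system whenever all the maps $R\mapsto(M+X_i)R+R(M+X_i)$ are invertible.

This condition holds at $M=X_1=\dots=X_N=I$. The variety of data and solutions is irreducible of dimension $ND$, being parametrized by $M,R_1,\dots,R_{N-1}$. So for general data the condition holds at every solution. The multihomogeneous Bézout bound gives
$$\nu\le\sum_{j_0+\dots+j_N=D}\binom D{j_0,\dots,j_N}\prod_i\binom D{j_i}\le(N+1)^D\binom{(N+1)D}D\le\big(e(N+1)^2\big)^D.$$

**Order of growth.** For $N\ge500^2$, the third lower bound gives $\log\nu\ge\frac D4\log N$. For smaller $N$, the first two give $\log\nu\ge c'n^2$ with a universal $c'>0$. ∎

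### F. Proof of Proposition 6

Section A gives $\nu(1,N)=N$ and $\nu(n,2)\ge2^n$. Section C gives $\nu(n,2)\le2^n$.

For $n=2$, the variety $\mathsf{LG}$ is a smooth quadric in $\mathbb P^4$, and $\{f_i=0\}$ is its tangent hyperplane section at $L_i$. For a general configuration with $m\ge5$, the $f_i$ span the linear forms. Hence $U$ embeds as a smooth closed subvariety of a torus. Huh's theorem [9] states that, on such a variety, the master function with general exponents has $(-1)^{\dim U}\chi(U)$ critical points.

The quadric has Euler characteristic 4. Each tangent section is a cone over a conic and has Euler characteristic 3. Two sections meet in a smooth conic, three meet in two points, and four do not meet. By inclusion–exclusion and Proposition 1,
$$\nu(2,N)=-4+3m-2\binom m2+2\binom m3=\frac{N(N^2+2)}3.\qquad∎$$
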